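\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\caF}{\mathcal{F}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\bsH}{\boldsymbol{H}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsg}{\boldsymbol{g}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsw}{\boldsymbol{w}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\dd}{\mathrm{d}}
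\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}

\title{Weak detection from matrix--vector products\\ in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the smallest error with which a rank-one spike in an $N\times N$ Gaussian Wigner matrix can be detected from $\alpha N$ adaptively chosen matrix--vector products. For every signal-to-noise ratio $\omega<1$ and every $\alpha\in(0,1]$, the optimal sum of the Type-I and Type-II errors converges to
\[
\erfc\left(\frac14\sqrt{\log\frac{1-\omega_\alpha}{1-\omega}}\right),
\qquad\text{where}\quad
\frac{\omega_\alpha}{(1+\omega_\alpha)^2}=\frac{(1-\alpha)\,\omega}{(1+\omega)^2},\quad 0\le\omega_\alpha<\omega .
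\]
A weighted sum computed from the Lanczos iteration attains this error, and no algorithm does better, whatever its running time. For $\alpha$ below a positive constant, the same error is optimal for every bounded i.i.d.\ prior, including the sparse priors for which exhaustive search detects the spike reliably. As $\omega$ increases to $1$, the number of products needed for detection is of order $N(1-\omega)^2+N^{1/3}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A test for a weak signal in a large data matrix has an error and a computational cost, and one would like to know how much of the one must be paid to reduce the other. We study this question for the spiked Wigner model
\begin{equation}\label{eq:model}
M=\sqrt\lambda\,\bsx\bsx^T+H,
\end{equation}
where $\bsx\in\R^N$ is a unit vector, $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE), and $\lambda$ is the signal-to-noise ratio (SNR). The task is to decide between $\lambda=0$ and $\lambda=\omega$.

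If cost is ignored, the answer is known. For $\omega>1$ the largest eigenvalue reveals the spike \cite{BBP,FP}. For $\omega<1$ the eigenvalues do not allow reliable detection \cite{MRZ,PWBM}, but one can still do better than a random guess; this is called weak detection. The limiting error of the likelihood ratio (LR) test is
\begin{equation}\label{eq:full}
\erfc\Big(\tfrac14\sqrt{-\log(1-\omega)}\Big)
\end{equation}
for a uniformly distributed spike \cite{BL,JO}. See \cite{EKJ} for i.i.d.\ priors below their reconstruction threshold. Chung and Lee \cite{CL} attained \eqref{eq:full} for every $\bsx$ with a linear spectral statistic (LSS), namely $\log\det((1+\omega)I-\sqrt\omega M)$. The corresponding results for non-Gaussian noise are in \cite{CLL,CHL}.

Much less is known when cost matters. For sparse priors, exhaustive search detects the spike reliably at some $\omega<1$ \cite{BMVVX}. Moitra and Wein \cite{MW} showed that polynomial-time tests nevertheless cannot beat the LSS test, assuming a strengthened low-degree conjecture. Nagda and Wein \cite{NW} reached the same conclusion from a different hardness assumption. These results are conditional, and they do not distinguish between polynomial costs. Yet the LSS test needs a log-determinant to within $o(1)$, which is far more than is needed to find an outlying eigenvalue.

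The standard setting for unconditional bounds in numerical linear algebra counts matrix--vector products. An algorithm chooses a vector $\bsv$, receives $M\bsv$, and may perform any computation before its next query. This covers the power method, Krylov methods, sketching, stochastic trace estimators such as that of \cite{UCS}, and approximate message passing on $M$. Simchowitz, El Alaoui, and Recht \cite{SER17,SER18} proved lower bounds of order $\log N$ for \eqref{eq:model} above the threshold. Braverman, Hazan, Simchowitz, and Woodworth \cite{BHSW} proved a lower bound of order $N$ for the smallest eigenvalue of a Wishart matrix. Adaptive algorithms can also be simulated by block Krylov methods \cite{Chewi,BN}, but the simulation squares the number of queries and so says nothing about a budget proportional to $N$.

In this paper, we determine the exact limiting trade-off between the number of queries and the error of weak detection. To our knowledge, no such trade-off was known for this model. The test that attains it has the following properties:
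\begin{itemize}
\item Simplicity: It runs the Lanczos iteration from one random vector and thresholds a weighted sum of the output. Its error does not depend on $\bsx$.
\item Optimality 1: For every $\omega<1$ and every budget $\alpha N$, it has the smallest limiting error among all adaptive algorithms, and the largest power at every level. At $\alpha=1$ the error is \eqref{eq:full}.
\item Optimality 2: For every bounded i.i.d.\ prior and every $\omega<1$, it remains optimal up to a budget $\alpha_0N$ with $\alpha_0>0$, even against algorithms that know the prior and run in exponential time.
\end{itemize}
We also characterize the optimal query strategies, and we show that near the threshold the query complexity of detection is of order $N(1-\omega)^2+N^{1/3}$.

The main mathematical step is a central limit theorem (CLT) for the LSS conditioned on everything that an arbitrary algorithm has seen. Rather than track the information gained from each query, we bound from below the information that is left. By the Schur complement formula, the conditional variance of the log-determinant is smallest when the queries span an almost invariant subspace, as they do in the Lanczos iteration. A deconvolution argument then turns this variance bound into a bound on every error probability.

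The rest of the paper is organized as follows. Section \ref{sec:prelim} defines the model, and Section \ref{sec:main} states the main results. Section \ref{sec:critical} treats the neighborhood of the threshold, and Section \ref{sec:prior} treats structured priors. Section \ref{sec:examples} compares query strategies. In Section \ref{sec:CLT}, we prove the CLTs and deduce the theorems of Sections \ref{sec:main} and \ref{sec:examples}. Section \ref{sec:conclusion} lists open problems. The remaining proofs are in the Appendices.

\subsubsection*{Notational remarks}
The letters $c,C$ denote positive constants that depend neither on $N$ nor on the algorithm. We write $\Rightarrow$ for convergence in distribution and $o_\p(1)$ for a term that tends to $0$ in probability. For symmetric matrices, $\|A\|$ is the operator norm and $\la A,B\ra=\Tr AB$. The Frobenius norm is $\|\cdot\|_F$, and $\Phi$ is the standard normal distribution function.

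\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Spiked GOE]
A GOE matrix $H$ is a real symmetric $N\times N$ matrix with independent entries $H_{ij}\sim\caN(0,1/N)$ for $i<j$ and $H_{ii}\sim\caN(0,2/N)$. For $M$ as in \eqref{eq:model}, the hypotheses are
\[
\bsH_0:\lambda=0,\qquad \bsH_1:\lambda=\omega .
\]
We write $\p_0$ for the law under $\bsH_0$, $\p_{\bsx}$ for the law under $\bsH_1$ with spike $\bsx$, and $\p_1=\int\p_{\bsx}\,\dd\bsx$. Here $\dd\bsx$ is the uniform probability measure on the unit sphere, called the spherical prior. Throughout, $\theta=\sqrt\omega$.
\end{defn}

\begin{defn}[$q$-query test]
Let $q\le N$. A query strategy uses a random seed independent of $M$. At step $k=1,\dots,q$ it chooses $\bsv_k\in\R^N$ as a measurable function of the seed and $M\bsv_1,\dots,M\bsv_{k-1}$, and it receives $M\bsv_k$. A $q$-query test is a query strategy followed by a decision to accept or reject $\bsH_0$. The optimal error is
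\[
\err^*(N,q,\omega)=\inf_{q\text{-query tests}}\Big[\p_0(\text{reject})+\sup_{\|\bsx\|=1}\p_{\bsx}(\text{accept})\Big].
\]
\end{defn}

The product of $M$ with a linear combination of earlier queries is already known, so we assume that $\bsv_1,\dots,\bsv_q$ are orthonormal. Let $\caF_k$ be generated by the seed and the first $k$ answers. Let $P_k$ be the orthogonal projection onto $\{\bsv_1,\dots,\bsv_k\}^\perp$, and put $P=P_q$. Then $\bsv_k$ and $P_k$ are $\caF_{k-1}$-measurable, and $M-P_kMP_k$ is $\caF_k$-measurable. The next lemma is standard; versions of it underlie \cite{SER17,SER18,BHSW}.

\begin{lem}\label{lem:fresh}
Let $M=A+H$ with $A$ deterministic and symmetric. Given $\caF_k$, the matrix $P_kHP_k$ has the law of $P_kH'P_k$, where $H'$ is an independent GOE matrix. Given $\caF_{k-1}$, the variables $\la\bsv_k,H\bsv_k\ra\sim\caN(0,2/N)$ and $P_kH\bsv_k\sim\caN(0,P_k/N)$ are independent.
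\end{lem}

\begin{proof}
Suppose that the first claim holds for $k-1$, and condition on $\caF_{k-1}$. By orthogonal invariance, the blocks $\la\bsv_k,H\bsv_k\ra$, $P_kH\bsv_k$, and $P_kHP_k$ of $P_{k-1}HP_{k-1}$ are independent with the stated laws. The $k$-th answer reveals exactly the first two.
\end{proof}

The LR of $A+H$ with respect to $H$ is $\exp(\frac N2\la A,M\ra-\frac N4\|A\|_F^2)$. By Lemma \ref{lem:fresh}, its conditional expectation given $\caF_q$ under $\p_0$ is
\begin{equation}\label{eq:ell}
\ell(A)=\exp\Big(\frac N2\la A,M-PMP\ra-\frac N4\big(\|A\|_F^2-\|PAP\|_F^2\big)\Big).
\end{equation}
In particular $\E_0\ell(A)=1$, and
\begin{equation}\label{eq:product}
\ell(\theta\bsx\bsx^T)\,\ell(\theta\bsy\bsy^T)=\ell(\theta\bsx\bsx^T+\theta\bsy\bsy^T)\exp\Big(\frac{N\omega}2\big(\la\bsx,\bsy\ra^2-\la P\bsx,P\bsy\ra^2\big)\Big).
\end{equation}
Let $\caL=\dd\p_1/\dd\p_0$ and $\caL_q=\E_0[\caL|\caF_q]=\int\ell(\theta\bsx\bsx^T)\,\dd\bsx$. For $t>0$, every $q$-query test satisfies
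\begin{equation}\label{eq:NP}
t\,\p_0(\text{reject})+\p_1(\text{accept})\ge\E_0\min(t,\caL_q),
\end{equation}
with equality for the test that rejects when $\caL_q>t$.

We use two results on the full matrix, for fixed $\omega\in(0,1)$. First, $\|M\|\to2$ in probability under both hypotheses \cite{FP}. Second, by \cite[Section 3]{CL}, the statistic $L_\omega=-\log\det((1+\omega)I-\sqrt\omega M)+\omega N/2$ satisfies
\begin{equation}\label{eq:CL}
L_\omega\Rightarrow
\begin{cases}
\caN\big(-\frac12\log(1-\omega),\,-2\log(1-\omega)\big)&\text{under }\bsH_0,\\[2pt]
\caN\big(-\frac32\log(1-\omega),\,-2\log(1-\omega)\big)&\text{under }\bsH_1.
\end{cases}
\end{equation}

\section{Main Results}\label{sec:main}

Fix $\omega\in(0,1)$. For $\alpha\in[0,1]$, define
\begin{equation}\label{eq:param}
r_\alpha=\sqrt{(1-\omega)^2+4\alpha\omega},\qquad
\omega_\alpha=\frac{1+\omega-r_\alpha}{1+\omega+r_\alpha},\qquad
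\sigma_\alpha^2=\frac12\log\frac{1-\omega_\alpha}{1-\omega}.
\end{equation}
The number $\omega_\alpha$ solves the equation in the abstract, and it decreases from $\omega_0=\omega$ to $\omega_1=0$. It is the effective SNR of the part of the matrix that the best algorithm has not yet seen.

The Lanczos iteration starts from a uniformly random unit vector $\bsv_1$, with $b_0=0$ and $\bsv_0=0$, and computes
\begin{equation}\label{eq:lanczos}
a_k=\la\bsv_k,M\bsv_k\ra,\qquad \bsw_k=M\bsv_k-a_k\bsv_k-b_{k-1}\bsv_{k-1},\qquad b_k=\|\bsw_k\|,\qquad \bsv_{k+1}=\bsw_k/b_k .
\end{equation}
The $\bsv_k$ are orthonormal, $\bsw_k=P_kM\bsv_k$, and the iteration ends with $b_N=0$. Our test statistic is
\begin{equation}\label{eq:stat}
\Xi_q=\sum_{k=1}^q\xi_k,\qquad
\xi_k=\frac{\sqrt\omega}{2r_{k/N}}\,a_k+\frac{\omega}{r_{k/N}(1+\omega+r_{k/N})}\Big(b_k^2-1+\frac kN\Big).
\end{equation}

\begin{algorithm}[h]
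\caption{Lanczos test}\label{alg}
\KwData{access to $\bsv\mapsto M\bsv$, SNR $\omega$, budget $q$}
run $q$ steps of \eqref{eq:lanczos} and accumulate $\Xi_q$ in \eqref{eq:stat}\;
\eIf{$\Xi_q\le\sigma_{q/N}^2/2$}{{\bf Accept} $\bsH_0$\;}{{\bf Reject} $\bsH_0$\;}
\end{algorithm}

Apart from its queries, Algorithm \ref{alg} uses $O(qN)$ arithmetic operations and $O(N)$ memory.

\begin{thm}\label{thm:test}
Let $\omega\in(0,1)$ and $q/N\to\alpha\in(0,1]$. Then $\Xi_q\Rightarrow\caN(0,\sigma_\alpha^2)$ under $\bsH_0$. Under $\bsH_1$, the law of $\Xi_q$ does not depend on the unit vector $\bsx$, and $\Xi_q\Rightarrow\caN(\sigma_\alpha^2,\sigma_\alpha^2)$. In particular, the error of Algorithm \ref{alg} converges to $2\Phi(-\sigma_\alpha/2)$.
\end{thm}

Our main result is that this cannot be improved.

\begin{thm}\label{thm:main}
Let $\omega\in(0,1)$ and $q/N\to\alpha\in(0,1]$. Then
\begin{equation}\label{eq:main}
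\lim_{N\to\infty}\err^*(N,q,\omega)=2\Phi\Big(-\frac{\sigma_\alpha}2\Big)=\erfc\left(\frac14\sqrt{\log\frac{1-\omega_\alpha}{1-\omega}}\right).
\end{equation}
More precisely, for any $a\in(0,1)$, any sequence of $q$-query tests with $\limsup\p_0(\mathrm{reject})\le a$ satisfies
\begin{equation}\label{eq:ROC}
\limsup_{N\to\infty}\p_1(\mathrm{reject})\le\Phi\big(\Phi^{-1}(a)+\sigma_\alpha\big),
\end{equation}
and equality is attained by thresholding $\Xi_q$.
\end{thm}

Both theorems are proved in Section \ref{sec:CLT}.

\begin{rem}
The right-hand side of \eqref{eq:main} is strictly decreasing in $\alpha$ and tends to $1$ as $\alpha\to0$. Hence $o(N)$ queries are no better than a random guess, and reaching the error \eqref{eq:full} takes $(1-o(1))N$ queries.
\end{rem}

\section{Test near the Threshold}\label{sec:critical}

If we put $\alpha=\kappa(1-\omega)^2$ in \eqref{eq:main} and let $\omega\uparrow1$, the ratio $(1-\omega_\alpha)/(1-\omega)$ tends to $\sqrt{1+4\kappa}$. This suggests that $N(1-\omega)^2$ queries are the right budget near the threshold. The next theorem confirms this down to the critical window $1-\omega\asymp N^{-1/3}$, and it includes $\omega=1$.

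\begin{thm}\label{thm:critical}
Let $\omega=\omega(N)\in[\frac12,1]$ and $q=q(N)\le N$ be arbitrary sequences, and put
\[
q_*=N(1-\omega)^2+N^{1/3}.
\]
If $q/q_*\to0$, then $\err^*(N,q,\omega)\to1$. If $q/q_*\to\infty$, then $\err^*(N,q,\omega)\to0$.
\end{thm}

The upper bound uses only the diagonal Lanczos coefficients $a_k$. The proof is in Appendix \ref{app:critical}.

\section{Test with a Structured Prior}\label{sec:prior}

Let $\caX$ be a distribution on $[-K,K]$ with mean $0$ and variance $1$. Let $\p_\caX$ be the law of \eqref{eq:model} with $\lambda=\omega$ when the $\sqrt Nx_i$ are i.i.d.\ with distribution $\caX$. If $\caX$ is sufficiently sparse, there are $\omega<1$ for which $\p_\caX$ and $\p_0$ are asymptotically singular \cite{BMVVX}. The LR of the full matrix is then of no use for a lower bound. Even so, an algorithm with a small linear budget cannot tell $\caX$ from the spherical prior.

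\begin{thm}\label{thm:prior}
For every such $\caX$ and every $\omega\in(0,1)$, there is $\alpha_0>0$ such that, for $q\le\alpha_0N$,
\begin{equation}\label{eq:prior}
\sup_{q\text{-query tests}}\big|\p_\caX(\mathrm{reject})-\p_1(\mathrm{reject})\big|\to0 .
\end{equation}
Consequently, if also $q/N\to\alpha>0$, then \eqref{eq:main} and \eqref{eq:ROC} give the optimal error and power for testing $\p_0$ against $\p_\caX$, and both are attained by thresholding $\Xi_q$.

One can take $\alpha_0=1$ if $\sup_N\E\exp(N\omega'\la\bsx,\bsx'\ra^2/2)<\infty$ for some $\omega'>\omega$, where $\bsx,\bsx'$ are independent spikes. This holds for the Rademacher prior and every $\omega<1$.
\end{thm}

Within the query model and this range of budgets, Theorem \ref{thm:prior} is an unconditional counterpart of the results in \cite{MW,NW}. It is proved in Appendix \ref{app:prior} by analytic continuation in the signal strength.

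\section{Comparison of Query Strategies}\label{sec:examples}

The distance of the span of the queries from being invariant under $M$ is measured by
\[
\kappa_q=\frac1N\|PM(I-P)\|_F^2 .
\]
For the Lanczos iteration, $\kappa_q=b_q^2/N$. By \eqref{eq:NP}, the best error that a given strategy allows under the spherical prior is $\E_0\min(1,\caL_q)$. We call it the error of the strategy.

\begin{thm}\label{thm:strategies}
Let $\omega\in(0,1)$ and $q/N\to\alpha\in(0,1)$.
\begin{enumerate}
\item The error of a sequence of strategies converges to \eqref{eq:main} if and only if $\kappa_q\to0$ in probability under $\bsH_0$.
\item If the queries are fixed in advance, the error converges to
$\erfc\big(\frac14\sqrt{-\log(1-\alpha\omega-\alpha(1-\alpha)\omega^2)}\big)$.
\end{enumerate}
\end{thm}

As $\omega\uparrow1$ with $\alpha<1$ fixed, the optimal error tends to $0$, whereas the non-adaptive error stays bounded away from $0$. The table evaluates the two limits at $\omega=0.9$.
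\begin{center}
\begin{tabular}{l|cccc}
$\alpha$ & $0.01$ & $0.1$ & $0.5$ & $1$\\\hline
Lanczos test & $0.766$ & $0.657$ & $0.607$ & $0.592$\\
best non-adaptive test & $0.963$ & $0.881$ & $0.716$ & $0.592$
\end{tabular}
\end{center}

\section{Central Limit Theorems}\label{sec:CLT}

In this section $\omega\in(0,1)$ is fixed. Put $z=\theta+1/\theta$ and fix $z_1\in(2,z)$. Choose a smooth, compactly supported $f$ with $f(t)=-\frac12\log(z-t)$ for $|t|\le z_1$, and set
\[
S=\Tr f(M)-\E_0\Tr f(M).
\]
The matrix $\sqrt{N/2}\,H$ is a standard Gaussian vector for the Frobenius inner product. As a function of this vector, $S$ has gradient $\sqrt{2/N}f'(M)$, whose norm is at most $C$. Hence $S$ is sub-Gaussian under $\p_0$, uniformly in $N$. On the event $\|M\|\le z_1$, the difference $S-L_\omega/2$ is deterministic. Therefore \eqref{eq:CL} gives
\begin{equation}\label{eq:S}
S\Rightarrow\caN(0,\sigma_1^2)\ \text{ under }\p_0,\qquad S\Rightarrow\caN(\sigma_1^2,\sigma_1^2)\ \text{ under }\p_1,
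\end{equation}
where $\sigma_1^2=-\frac12\log(1-\omega)$.

The main result of the section describes $S$ conditionally on the answers to the queries.

\begin{thm}\label{thm:CLT}
Let $q/N\to\alpha\in(0,1]$, and consider any sequence of query strategies under $\p_0$. Put $S_q=\E_0[S|\caF_q]$ and $\Sigma_q=\Var_0(S|\caF_q)$. Then $\Sigma_q\le C$, and for each $w\in\C$ there is a constant $C_w$ such that
\begin{equation}\label{eq:condCLT}
\Big|\E_0\big[e^{w(S-S_q)}\big|\caF_q\big]-e^{w^2\Sigma_q/2}\Big|\le\frac{C_w}N\qquad\text{almost surely.}
\end{equation}
Moreover,
\begin{equation}\label{eq:condvar}
c\,\kappa_q-o_\p(1)\le\Sigma_q-(\sigma_1^2-\sigma_\alpha^2)\le C\kappa_q+o_\p(1).
\end{equation}
\end{thm}

\subsection{The likelihood ratio of the full matrix}

Let $\rho_n$ be the inner product of two independent uniform unit vectors in $\R^n$.

\begin{lem}\label{lem:overlap}
If $\epsilon\in(0,1]$, $n\epsilon^2\to\infty$, and $h=o(\sqrt{n\epsilon})$, then
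\[
\E\exp\Big(\frac{n(1-\epsilon)}2\rho_n^2+h|\rho_n|\Big)=(1+o(1))\,\epsilon^{-1/2}.
\]
\end{lem}

\begin{proof}
The density of $\rho_n$ is $(1+o(1))\sqrt{n/2\pi}\,(1-r^2)^{(n-3)/2}$. After the substitution $r=t/\sqrt{n\epsilon}$, the expectation is $(1+o(1))(2\pi\epsilon)^{-1/2}$ times an integral in $t$. Since $n\epsilon^2\to\infty$, the integrand converges to $e^{-t^2/2}$. For large $n$ it is at most $e^{-t^2/4+|t|}$, so dominated convergence applies.
\end{proof}

The following approximation is essentially known \cite{BL,JO}. We derive it by matching second moments, as in \cite{Janson,MW}.

\begin{lem}\label{lem:LR}
$\E_0\big(\caL-e^{S-\sigma_1^2/2}\big)^2\to0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:overlap}, $\E_0\caL^2=\E e^{N\omega\rho_N^2/2}\to e^{\sigma_1^2}$. Let $\psi(s)=e^{s-\sigma_1^2/2}$, $\psi_B=\min(\psi,B)$, and $G\sim\caN(0,\sigma_1^2)$. By \eqref{eq:S},
\[
\E_0(\caL-\psi_B(S))^2=\E_0\caL^2-2\E_1\psi_B(S)+\E_0\psi_B(S)^2\to\E(\psi(G)-\psi_B(G))^2 .
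\]
The limit tends to $0$ as $B\to\infty$. So does $\sup_N\E_0(\psi(S)-\psi_B(S))^2$, because $S$ is uniformly sub-Gaussian.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

Run \eqref{eq:lanczos} for $N$ steps under $\p_0$. In the basis $(\bsv_k)$, the matrix $M$ becomes the tridiagonal matrix $T$ with diagonal $(a_k)$ and off-diagonal $(b_k)$. By Lemma \ref{lem:fresh}, the variables $a_k\sim\caN(0,2/N)$ and $b_k^2\sim\chi^2_{N-k}/N$ are independent. This is the tridiagonal model of \cite{Trotter,DE02}, which was used to study linear statistics in \cite{DE06,JKOP}. Let $T^{(j)}$ be the submatrix of $T$ with indices greater than $j$.

\begin{lem}\label{lem:linear}
If $j/N\to\alpha\in[0,1]$, then under $\p_0$,
\[
\Var\Big(\Tr f(T^{(j)})-\sum_{k>j}\xi_k\Big)\to0,\qquad \Var\Big(\sum_{k\le j}\xi_k\Big)\to\sigma_\alpha^2 .
\]
\end{lem}

\begin{proof}
For $t\in[0,1]$ and $s=1-t$, put
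\[
\gamma_t=\frac1{\sqrt{z^2-4s}}=\frac\theta{r_t},\qquad m_t=\frac2{z+\sqrt{z^2-4s}}=\frac{2\theta}{1+\omega+r_t}.
\]
Then $\xi_k=\frac12\gamma_t\big(a_k+m_t(b_k^2-s)\big)$ with $t=k/N$. Each $b_k$ is the norm of a Gaussian vector with covariance $I/N$. The Gaussian Poincar\'e inequality thus bounds the first variance by
\begin{equation}\label{eq:poincare}
\frac2N\sum_{j<k\le N}\E\Big(f'(T^{(j)})_{kk}-\frac{\gamma_{k/N}}2\Big)^2+\frac1N\sum_{j<k<N}\E\Big(2f'(T^{(j)})_{k,k+1}-\gamma_{k/N}m_{k/N}b_k\Big)^2 .
\end{equation}

With probability tending to $1$ we have $\|T^{(j)}\|\le z_1$. On this event $2f'(T^{(j)})=(z-T^{(j)})^{-1}$, and its Neumann series converges at a fixed geometric rate. Let $k/N\to t\in(\alpha,1)$. The entries of $T^{(j)}$ within a fixed distance of $(k,k)$ converge in probability to those of the two-sided tridiagonal matrix with diagonal $0$ and off-diagonal $\sqrt s$. The resolvent of that matrix at $z$ has diagonal entries $\gamma_t$ and first off-diagonal entries $\gamma_tm_t\sqrt s$. So the two differences in \eqref{eq:poincare} tend to $0$ in probability. They are bounded in $L^4$ uniformly in $k$, and hence \eqref{eq:poincare} tends to $0$ by dominated convergence.

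Next, $sm_t^2=\omega_t$, so $\Var\xi_k=\gamma_t^2(1+\omega_t)/(2N)$. In terms of $y=\omega_t$, we have $s=z^2y/(1+y)^2$ and $\gamma_t^{-2}=z^2(1-y)^2/(1+y)^2$. Therefore
\[
\sum_{k\le j}\Var\xi_k\to\frac12\int_0^\alpha\gamma_t^2(1+\omega_t)\,\dd t=\frac12\int_{\omega_\alpha}^{\omega}\frac{\dd y}{1-y}=\sigma_\alpha^2 .\qedhere
\]
\end{proof}

The $\xi_k$ are independent and centered under $\p_0$, with $\E\xi_k^4\le CN^{-2}$. By Lyapunov's CLT, $(\Xi_q,\Xi_N)$ is asymptotically a centered Gaussian vector with variances $\sigma_\alpha^2$, $\sigma_1^2$ and covariance $\sigma_\alpha^2$. Lemma \ref{lem:LR} and Lemma \ref{lem:linear} with $j=0$ give
\[
\log\caL=\Xi_N-\sigma_1^2/2+o_\p(1).
\]
Le Cam's third lemma now yields $\Xi_q\Rightarrow\caN(\sigma_\alpha^2,\sigma_\alpha^2)$ under $\p_1$. The laws of $\bsv_1$ and $H$ are orthogonally invariant, so the Lanczos coefficients have the same law under every $\p_{\bsx}$ as under $\p_1$. This proves Theorem \ref{thm:test}.

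\subsection{Proof of Theorem \ref{thm:CLT}}

Condition on $\caF_q$. By Lemma \ref{lem:fresh}, $M=\widetilde M+\sqrt{2/N}\,Z$, where $\widetilde M=M-PMP$ is fixed and $Z$ is a standard Gaussian vector in the space of symmetric operators on the range of $P$. Write $S=F(Z)$. Then $\nabla F=\sqrt{2/N}\,Pf'(M)P$. Since $\|f'(A)-f'(B)\|_F\le\|f''\|_\infty\|A-B\|_F$ for symmetric $A$ and $B$,
\begin{equation}\label{eq:grad}
\|\nabla F\|_F\le C,\qquad\|\nabla F(Z)-\nabla F(Z')\|_F\le\frac CN\|Z-Z'\|_F .
\end{equation}
In particular $\Sigma_q\le C$, and $F-S_q$ is sub-Gaussian with a deterministic constant.

\emph{Gaussian approximation.} We follow Chatterjee's second order Poincar\'e argument \cite{Chatterjee}. Let $Z'$ be an independent copy of $Z$ and $Z_t=tZ+\sqrt{1-t^2}Z'$. The Gaussian covariance identity reads
\begin{equation}\label{eq:cov}
\Cov(F(Z),G(Z))=\int_0^1\E\la\nabla G(Z),\nabla F(Z_t)\ra\,\dd t .
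\end{equation}
Put $\Gamma(Z)=\int_0^1\la\nabla F(Z),\E[\nabla F(Z_t)|Z]\ra\,\dd t$. Then $\E\Gamma=\Sigma_q$. By \eqref{eq:grad}, $\Gamma$ is $(C/N)$-Lipschitz, so $\Var\Gamma\le CN^{-2}$. Let $\varphi(w)=\E e^{w(F-S_q)}$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\[
\varphi'(w)=w\,\E\big[\Gamma e^{w(F-S_q)}\big]=w\Sigma_q\varphi(w)+O(N^{-1})
\]
uniformly for bounded $w$. Integrating from $0$ gives \eqref{eq:condCLT}.

\emph{The conditional variance.} Let $M_t=\widetilde M+\sqrt{2/N}\,Z_t$. For a matrix $A$, write $A^\perp$ for its compression to the range of $P$, and $A^\parallel$ for its compression to the span of the queries. Applying \eqref{eq:cov} to $\Tr f(M)$ and to $\Tr f(M^\perp)$, we get
\begin{align}
\Sigma_q&=\frac2N\int_0^1\E\Tr\big[f'(M)^\perp f'(M_t)^\perp\big]\,\dd t,\label{eq:Sigma}\\
\Var\Tr f(M^\perp)&=\frac2N\int_0^1\E\Tr\big[f'(M^\perp)f'(M_t^\perp)\big]\,\dd t.\label{eq:Sigmaperp}
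\end{align}
The conditional law of the spectrum of $M^\perp$ depends neither on the answers nor on the strategy, so it equals the law of the spectrum of $T^{(q)}$. By Lemma \ref{lem:linear}, the quantity \eqref{eq:Sigmaperp} is deterministic and converges to $\sigma_1^2-\sigma_\alpha^2$.

Suppose that $\|M\|\le z_1$ and $\|M_t\|\le z_1$. Put $G=(z-M)^{-1}=2f'(M)$ and $R=(z-M^\perp)^{-1}=2f'(M^\perp)$, and define $G_t$, $R_t$ in the same way from $M_t$. The matrices $M$ and $M_t$ have the same off-diagonal block $B=PM(I-P)$. The Schur complement formula gives
\[
G^\perp-R=RB\,G^\parallel B^TR,\qquad G_t^\perp-R_t=R_tB\,G_t^\parallel B^TR_t .
\]
All eigenvalues of $G$, $G_t$, $R$, $R_t$ lie in $[(z+z_1)^{-1},(z-z_1)^{-1}]$. Hence both differences are positive semidefinite, with traces between $cN\kappa_q$ and $CN\kappa_q$. It follows that
\[
\Tr[G^\perp G_t^\perp]-\Tr[RR_t]=\Tr[(G^\perp-R)G_t^\perp]+\Tr[R(G_t^\perp-R_t)]\in[cN\kappa_q,\,CN\kappa_q].
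\]

If one of the two norm bounds fails, the traces in \eqref{eq:Sigma} and \eqref{eq:Sigmaperp} are still $O(N)$. Since $M_t$ and $M$ have the same conditional law, this happens with conditional probability at most $2\p_0(\|M\|>z_1|\caF_q)=o_\p(1)$. Subtracting \eqref{eq:Sigmaperp} from \eqref{eq:Sigma} proves \eqref{eq:condvar}.

\subsection{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:strategies}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sequence of strategies. The pair $(S_q,\Sigma_q)$ is tight under $\p_0$, so it suffices to work along a subsequence on which $(S_q,\Sigma_q)\Rightarrow(X,\Sigma)$. By \eqref{eq:condvar},
\[
\Delta:=\Sigma-(\sigma_1^2-\sigma_\alpha^2)\ge0\qquad\text{almost surely.}
\]
Lemma \ref{lem:LR} and \eqref{eq:condCLT} with $w=1$ give
\begin{equation}\label{eq:Lambda}
\caL_q\Rightarrow\Lambda:=\exp\Big(X+\frac{\Sigma-\sigma_1^2}2\Big)=\exp\Big(X+\frac{\Delta-\sigma_\alpha^2}2\Big).
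\end{equation}

For an adaptive strategy, $\Sigma$ may be random and $X$ need not be Gaussian. However, \eqref{eq:condCLT} with $w=\ii u$ and \eqref{eq:S} show that $\E e^{\ii uX-u^2\Sigma/2}=e^{-u^2\sigma_1^2/2}$ for all real $u$. Equivalently,
\begin{equation}\label{eq:deconv}
\E e^{\ii uX-u^2\Delta/2}=e^{-u^2\sigma_\alpha^2/2}.
\end{equation}
Let $G$ be a standard Gaussian variable independent of $(X,\Delta)$, and put $Y=X+\sqrt\Delta\,G$. By \eqref{eq:deconv}, $Y\sim\caN(0,\sigma_\alpha^2)$. By \eqref{eq:Lambda}, $\Lambda=\E[e^{Y-\sigma_\alpha^2/2}|X,\Delta]$. Jensen's inequality therefore gives, for every $t>0$,
\begin{equation}\label{eq:jensen}
\lim\E_0\min(t,\caL_q)=\E\min(t,\Lambda)\ge\E\min\big(t,e^{Y-\sigma_\alpha^2/2}\big).
\end{equation}

For $t=1$ the right-hand side is $2\Phi(-\sigma_\alpha/2)$. Since $\sup_{\bsx}\p_{\bsx}(\text{accept})\ge\p_1(\text{accept})$, the lower bound in \eqref{eq:main} follows from \eqref{eq:NP}. Next, choose $t$ so that $\p(e^{Y-\sigma_\alpha^2/2}>t)=a$. The right-hand side of \eqref{eq:jensen} is then $ta+1-\Phi(\Phi^{-1}(a)+\sigma_\alpha)$, and \eqref{eq:NP} gives \eqref{eq:ROC}. Theorem \ref{thm:test} shows that both bounds are attained.
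\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strategies}]
On the event $\Delta>0$, the conditional law of $e^{Y-\sigma_\alpha^2/2}$ charges both sides of $1$. Hence equality holds in \eqref{eq:jensen} with $t=1$ if and only if $\Delta=0$ almost surely. By \eqref{eq:condvar}, this is true for every subsequential limit if and only if $\kappa_q\to0$ in probability. This proves the first part.

If $P$ is deterministic, \eqref{eq:Sigma} shows that $\Sigma_q$ is a $(C/N)$-Lipschitz function of the standard Gaussian vector $\sqrt{N/2}\,\widetilde M$. So $\Delta$ is a constant. By \eqref{eq:deconv} and \eqref{eq:Lambda}, $\log\Lambda\sim\caN(-\tau^2/2,\tau^2)$ with $\tau^2=\sigma_\alpha^2-\Delta$. By Lemma \ref{lem:LR}, $\caL^2$ is uniformly integrable, and hence so is $\caL_q^2$. From \eqref{eq:product},
\[
e^{\tau^2}=\lim\E_0\caL_q^2=\lim\E\exp\Big(\frac{N\omega}2\big(\la\bsx,\bsy\ra^2-\la P\bsx,P\bsy\ra^2\big)\Big),
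\]
where $\bsx,\bsy$ are independent and uniform. The variables $\sqrt N\la\bsx,(I-P)\bsy\ra$ and $\sqrt N\la\bsx,P\bsy\ra$ converge to independent centered Gaussians with variances $\alpha$ and $1-\alpha$. Lemma \ref{lem:overlap} gives uniform integrability, so the limit is the Gaussian integral $(1-\alpha\omega-\alpha(1-\alpha)\omega^2)^{-1/2}$. The error converges to $2\Phi(-\tau/2)$, which is the stated value.
\end{proof}

\section{Conclusion and Future Works}\label{sec:conclusion}

We found the optimal error of weak detection in the spiked GOE as a function of the number of matrix--vector products, and showed that the Lanczos iteration attains it. We also found the order of the query complexity up to and at the threshold, and showed that knowing the prior does not help when the budget is a small multiple of $N$.

Several questions remain. Theorem \ref{thm:critical} does not give the limiting error at $q\asymp q_*$. The constant $\alpha_0$ in Theorem \ref{thm:prior} is not optimized, and we do not know the budget at which a sparse prior begins to help. Our results assume exact arithmetic and Gaussian noise. For non-Gaussian noise, coordinate queries reveal entries to which the transformation of \cite{PWBM,CL} can be applied, and it is not clear how an optimal algorithm divides its budget between such queries and Lanczos steps.

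\appendix

\section{Proof of Theorem \ref{thm:critical}}\label{app:critical}

Let $\epsilon=\max(1-\omega,N^{-1/3})$, so that $N\epsilon^2\le q_*\le2N\epsilon^2$. In both appendices we write
\[
p_k=\la\bsx,\bsv_k\ra,\qquad u_k=p_1^2+\dots+p_k^2=\|(I-P_k)\bsx\|^2 .
\]

\subsection{The lower bound}

Assume that $q=o(N\epsilon^2)$. We first show that the queries capture little of the spike.

\begin{lem}\label{lem:mass}
Uniformly over query strategies, $\E_1u_q=o(\epsilon)$.
\end{lem}

\begin{proof}
Let $U_j=\E_1u_j$ and $\bsg_k=P_kH(I-P_k)\bsx$. Then $\bsg_0=0$ and $\bsg_k=P_k\bsg_{k-1}+p_kP_kH\bsv_k$. By Lemma \ref{lem:fresh}, applied conditionally on $\bsx$,
\[
\E_1\|\bsg_k\|^2\le\E_1\|\bsg_{k-1}\|^2-\E_1\la\bsg_{k-1},\bsv_k\ra^2+\E_1p_k^2 .
\]
Summing over $k<j$ and using $\la\bsg_{j-1},\bsv_j\ra^2\le\|\bsg_{j-1}\|^2$, we obtain
\begin{equation}\label{eq:energy}
\sum_{k\le j}\E_1\la\bsg_{k-1},\bsv_k\ra^2\le U_{j-1}.
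\end{equation}

Now condition on $\caF_{k-1}$ and $p_1,\dots,p_{k-1}$. Put $n=N-k+1$ and $m=1-u_{k-1}$. The vector $\bsy=P_{k-1}\bsx$ lies on the sphere of radius $\sqrt m$ in an $n$-dimensional space. By \eqref{eq:ell}, its conditional density is proportional to $e^{N\theta\la\bsh,\bsy\ra}$, where
\[
\bsh=P_{k-1}M(I-P_{k-1})\bsx=\bsg_{k-1}+\theta u_{k-1}\bsy
\]
is fixed by the conditioning. On this sphere, the function $p_k^2/2=\la\bsy,\bsv_k\ra^2/2$ has gradient $p_k(\bsv_k-p_k\bsy/m)$ and Laplacian $1-np_k^2/m$. Integration by parts gives, for the conditional expectation,
\[
\frac nm\E p_k^2=1+N\theta\,\E[p_k\la\bsh,\bsv_k\ra]-\frac{N\theta}m\E[p_k^2\la\bsh,\bsy\ra].
\]
The last expectation is nonnegative, as we see by pairing $\bsy$ with $-\bsy$. Also,
\[
\la\bsh,\bsv_k\ra=\la\bsg_{k-1},\bsv_k\ra+\theta u_{k-1}p_k,\qquad \frac n{Nm}\ge\Big(1-\frac qN\Big)(1+u_{k-1})\ge1+\omega u_{k-1}-\frac{2q}N .
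\]
After averaging over the conditioning, we find
\[
\Big(1-\frac{2q}N\Big)\E_1p_k^2\le\frac1N+\theta\,\E_1[p_k\la\bsg_{k-1},\bsv_k\ra]\le\frac1N+\frac\theta2\E_1\big[p_k^2+\la\bsg_{k-1},\bsv_k\ra^2\big].
\]
Summing over $k\le j$ and using \eqref{eq:energy},
\[
\Big(1-\theta-\frac{2q}N\Big)U_j+\frac\theta2(U_j-U_{j-1})\le\frac qN\qquad(j\le q).
\]
If $\epsilon=1-\omega$, then $1-\theta\ge\epsilon/2$, and so $U_q\le Cq/(N\epsilon)=o(\epsilon)$. If $\epsilon=N^{-1/3}$, we use $U_j\le1$ to get $U_j-U_{j-1}\le Cq/N$, and so $U_q\le Cq^2/N=o(\epsilon)$.
\end{proof}

Choose $\delta=o(\epsilon)$ with $\p_1(u_q>\delta)\to0$, and set
\[
\widetilde\ell(\bsx)=\ell(\theta\bsx\bsx^T)\,\mathbf 1\{\|(I-P)\bsx\|^2\le\delta\},\qquad\widetilde\caL=\int\widetilde\ell(\bsx)\,\dd\bsx\le\caL_q .
\]
Then $\E_0\widetilde\caL=\p_1(u_q\le\delta)\to1$. It suffices to prove that $\E_0\widetilde\caL^2\le1+o(1)$. Indeed, this gives $\widetilde\caL\to1$ in probability, and then \eqref{eq:NP} gives $\err^*\to1$. Put $\omega'=1-\epsilon\le\omega$. We estimate from both sides the quantity
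\[
J=\E_0\iint\widetilde\ell(\bsx)\widetilde\ell(\bsy)\exp\Big(\frac{N\omega'}2\la P\bsx,P\bsy\ra^2\Big)\dd\bsx\,\dd\bsy .
\]

Where the integrand is nonzero, $|\la\bsx,\bsy\ra-\la P\bsx,P\bsy\ra|\le\delta$, and so $\la\bsx,\bsy\ra^2-\la P\bsx,P\bsy\ra^2\le2\delta|\la\bsx,\bsy\ra|$. By \eqref{eq:product} and $\E_0\ell(\cdot)=1$,
\[
J\le\E\exp\Big(\frac{N\omega'}2\rho_N^2+N(\omega-\omega')\delta|\rho_N|\Big).
\]
Either $\omega'=\omega$, or $\omega-\omega'\le\epsilon=N^{-1/3}$. In both cases $N(\omega-\omega')\delta=o(\sqrt{N\epsilon})$, and Lemma \ref{lem:overlap} gives $J\le(1+o(1))\epsilon^{-1/2}$.

For the other side, let $n=N-q$. For any finite measure $\nu$ on the unit ball of $\R^n$,
\[
\iint\la\bsx,\bsy\ra^{2d}\,\dd\nu(\bsx)\dd\nu(\bsy)=\Big\|\int\bsx^{\otimes2d}\,\dd\nu\Big\|^2\ge\Big(\int\|\bsx\|^{2d}\,\dd\nu\Big)^2\E\rho_n^{2d}.
\]
This is Sidelnikov's inequality; it holds because averaging a tensor over the orthogonal group does not increase its norm. Apply it to the image of $\widetilde\ell(\bsx)\dd\bsx$ under $P$, which has mass $\widetilde\caL$ and is supported on vectors of squared norm at least $1-\delta$. Summing the exponential series and using Lemma \ref{lem:overlap} again,
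\[
J\ge\E_0\widetilde\caL^2\cdot\E\exp\Big(\frac{n\omega'(1-\delta)^2}2\rho_n^2\Big)=(1+o(1))\,\epsilon^{-1/2}\,\E_0\widetilde\caL^2 .
\]
The two bounds on $J$ give $\E_0\widetilde\caL^2\le1+o(1)$.

\subsection{The upper bound}

We run the Lanczos iteration under $\p_{\bsx}$.

\begin{lem}\label{lem:capture}
If $k\le N/2$ and $k/(N\epsilon^2)\to\infty$, then $\p_{\bsx}\big(u_k\le\frac18\sqrt{k/N}\big)\to0$.
\end{lem}

\begin{proof}
Let $y_j=p_j^2/(1-u_j)$. Both $y_j$ and $u_j$ are $\caF_{j-1}$-measurable. The number $y_{j+1}$ is the squared cotangent of the angle between $P_j\bsx$ and $\bsw_j=\theta p_jP_j\bsx+P_jH\bsv_j$. By Lemma \ref{lem:fresh},
\[
y_{j+1}=\frac{\big(\theta p_j\sqrt{1-u_j}+G_j/\sqrt N\big)^2}{\chi_j},
\]
where, given $\caF_{j-1}$, the variables $G_j\sim\caN(0,1)$ and $\chi_j\sim\chi^2_{N-j-1}/N$ are independent. For $j\le N/2$ we have $1\le\E\chi_j^{-1}\le C$ and $\Var\chi_j^{-1}\le C/N$. Hence
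\begin{equation}\label{eq:drift}
\E[y_{j+1}|\caF_{j-1}]\ge\omega(1-u_j)^2y_j+\frac1N\ge y_j+\frac1N-(\epsilon+2u_j)y_j,
\end{equation}
and $\Var(y_{j+1}|\caF_{j-1})\le C(y_j/N+N^{-2})$ whenever $y_j\le1$.

Put $U=\frac18\sqrt{k/N}$. If $u_j\le U$ then $y_j\le2p_j^2$, so $\sum_jy_j\mathbf 1\{u_j\le U\}\le2U$. The martingale
\[
D_j=\sum_{i\le j}\mathbf 1\{u_i\le U\}\big(y_{i+1}-\E[y_{i+1}|\caF_{i-1}]\big)
\]
therefore satisfies $\E D_k^2\le C(U/N+k/N^2)=o(k^2/N^2)$, where we used $k/N^{1/3}\to\infty$. By Doob's inequality, $\max_{j\le k}|D_j|\le k/(8N)$ with probability tending to $1$.

Suppose that this bound holds and that $u_k\le U$. Note that $U\epsilon=o(k/N)$ and $4U^2=k/(16N)$. Summing \eqref{eq:drift} gives, for large $N$ and $k/2\le j<k$,
\[
y_{j+1}\ge\frac k{2N}-2U(\epsilon+2U)-\frac k{8N}\ge\frac k{4N}.
\]
Then $u_k\ge\lfloor k/2\rfloor\,k/(8N)$. This exceeds $U$ for large $N$, again because $k/N^{1/3}\to\infty$, which is a contradiction.
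\end{proof}

Assume that $q/(N\epsilon^2)\to\infty$. Choose integers $k_0$ and $I$ with $k_0/(N\epsilon^2)\to\infty$, $I\to\infty$, and $2^Ik_0\le q/2$. With $k_i=2^ik_0$, reject $\bsH_0$ when
\[
\frac1I\sum_{i=1}^I\sqrt{\frac N{k_i}}\sum_{j\le k_i}a_j>\frac1{20}.
\]
We have $a_j=\sqrt\lambda\,p_j^2+\la\bsv_j,H\bsv_j\ra$, and under either hypothesis the noise terms are i.i.d.\ $\caN(0,2/N)$. Their contribution to the statistic is centered, with variance $2I^{-2}\sum_{i,i'}2^{-|i-i'|/2}\to0$. Under $\p_{\bsx}$, the spike contributes $\theta I^{-1}\sum_i\sqrt{N/k_i}\,u_{k_i}$. By Lemma \ref{lem:capture} and Markov's inequality, this is at least $\theta/8-o_\p(1)$, and $\theta/8>1/12$. The law of the statistic does not depend on $\bsx$, so $\err^*\to0$.

\section{Proof of Theorem \ref{thm:prior}}\label{app:prior}

For real $\vartheta$, let $\p^\vartheta$ be the joint law of $\bsx$ and $M=\vartheta\bsx\bsx^T+H$ under the prior $\caX$. Note that $K\ge1$ and $\|\bsx\|\le K$. Fix $\theta<\theta_1<\theta_2<1$.

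\subsection{The queries do not find the spike}

\begin{lem}\label{lem:LD}
There is $c_0>0$ with the following property. For every $\delta>0$ there is $\alpha_0>0$ such that
\[
\E^\vartheta e^{c_0Nu_q}\le e^{\delta N}
\]
for all large $N$, all $|\vartheta|\le\theta_1$, and all strategies with $q\le\alpha_0N$.
\end{lem}

\begin{proof}
\emph{Step 1: a fixed Gaussian channel.} Let $X_i=\sqrt Nx_i$. Suppose that we observe $Y_i=\sqrt sX_i+G_i$, with independent standard Gaussians $G_i$. We claim that there are $u_0,c_1>0$ such that, if $0<u\le u_0$ and $s\le\theta_1^2u$, then any unit vector $\bse$ computed from $Y$ and independent randomness satisfies
\begin{equation}\label{eq:channel}
\p\big(\la\bse,\bsx\ra\ge\sqrt u\big)\le2e^{-c_1Nu}.
\end{equation}

We have $\E[X_i|Y]=\mu_s(\sqrt sY_i)$, where $\mu_s(h)$ is the mean of $\caX$ tilted by $e^{hX-sX^2/2}$. Here $\mu_s(0)=O(s)$, $0\le\mu_s'\le K^2$, and $\mu_s'(h)\to1$ as $(s,h)\to0$. So the i.i.d.\ variables $\mu_s(\sqrt sY_i)^2/s$ are bounded by $C(1+G_i^2)$, and their mean tends to $1$ as $s\to0$. If $u_0$ is small, Bernstein's inequality shows that
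\[
\|\E[\bsx|Y]\|^2\le(\theta_2/\theta_1)^2s\le\theta_2^2u
\]
outside an event of probability $e^{-cN}$. (For $s=0$ this is trivial.) Given $Y$, the $X_i$ are independent and bounded. By Hoeffding's inequality, $\la\bse,\bsx-\E[\bsx|Y]\ra\ge(1-\theta_2)\sqrt u$ has probability at most $\exp(-N(1-\theta_2)^2u/(2K^2))$. This proves \eqref{eq:channel}.

\emph{Step 2: rounding the overlaps.} By Lemma \ref{lem:fresh}, the new part $P_{k-1}M\bsv_k$ of the $k$-th answer can be simulated from the observation
\[
\bsy_k=\vartheta p_k\bsx+\bsg_k,\qquad\bsg_k\ \text{i.i.d.}\ \caN(0,I/N),
\]
by applying $P_{k-1}$ and adding an independent $\caN(0,1/N)$ multiple of $\bsv_k$. We may thus assume that under $\p^\vartheta$ the strategy observes the $\bsy_k$.

Let $\widehat p_k$ be $p_k$ rounded toward zero to a multiple of $N^{-1/2}$. Let $\Q$ be the law obtained when the same strategy observes $\vartheta\widehat p_k\bsx+\bsg_k$ instead. At each step the two means differ by at most $K/\sqrt N$ in norm, so $\E_\Q(\dd\p^\vartheta/\dd\Q)^2\le e^{K^2q}$. Let $\alpha_0\le u\le u_0$. If $u_q\ge4u$, then $\sum_k\widehat p_k^{\,2}\ge(2\sqrt u-\sqrt{q/N})^2\ge u$. By the Cauchy--Schwarz inequality,
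\begin{equation}\label{eq:round}
\p^\vartheta(u_q\ge4u)^2\le e^{K^2q}\,\Q\Big(\sum_{k\le q}\widehat p_k^{\,2}\ge u\Big).
\end{equation}

\emph{Step 3: a union bound.} Split the last event according to the sequence $t=(\widehat p_1,\dots,\widehat p_j)$, where $j$ is the first index at which the sum reaches $u$. Thus $\sum_{k<j}t_k^2<u\le\|t\|^2\le K^2$. On the event that the sequence equals a given $t$, the law of $(\bsx,\bsy_1,\dots,\bsy_{j-1})$ under $\Q$ agrees with its law under the fixed channel $\bsy_k=\vartheta t_k\bsx+\bsg_k$. That channel has a sufficient statistic of the form in Step 1, with $s=\vartheta^2\sum_{k<j}t_k^2\le\theta_1^2u$.

The unit vector $\bse=\|t\|^{-1}\sum_{k\le j}t_k\bsv_k$ is computed from $\bsy_1,\dots,\bsy_{j-1}$ and the seed. On the event in question, $\la\bse,\bsx\ra\ge\|t\|\ge\sqrt u$, because we rounded toward zero. By \eqref{eq:channel}, each $t$ has probability at most $2e^{-c_1Nu}$. Since $\sqrt Nt$ is an integer vector of squared norm at most $K^2N$, the number of possible $t$ is at most
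\[
q\,e^{\alpha_0K^2N}\Big(\sum_{n\in\mathbb Z}e^{-\alpha_0n^2}\Big)^q\le N\exp\Big(\alpha_0N\big[K^2+\log(1+\sqrt{\pi/\alpha_0})\big]\Big).
\]

If $\alpha_0$ is small enough in terms of $\delta$, then \eqref{eq:round} gives $\p^\vartheta(u_q\ge4u)\le e^{\delta N/2-c_1Nu/2}$ for $\alpha_0\le u\le u_0$ and large $N$. The same bound is trivial for $u<\alpha_0$ once $c_1\alpha_0\le\delta$. Since $u_q\le K^2$, it follows that
\[
\p^\vartheta(u_q\ge u)\le e^{\delta N/2-2c_0Nu}\qquad\text{for all }u\ge0,
\]
with $c_0$ depending only on $c_1$, $u_0$, and $K$. Integrating this tail bound gives $\E^\vartheta e^{c_0Nu_q}\le1+e^{\delta N/2}$.
\end{proof}

\subsection{Analytic continuation in the signal strength}

Let $\phi$ be the indicator that a given $q$-query test rejects. For $\zeta\in\C$, define
\[
\caL^\caX(\zeta)=\E_{\bsx}\exp\Big(\frac{N\zeta}2\la\bsx,M\bsx\ra-\frac{N\zeta^2}4\|\bsx\|^4\Big),\qquad F(\zeta)=\E_0[\phi\,\caL^\caX(\zeta)]=\sum_{d\ge0}c_d\zeta^d,
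\]
where $\E_{\bsx}$ averages over the prior. The function $F$ is entire, and $F(\theta)=\p_\caX(\text{reject})$. Define $F^\circ$ and $c_d^\circ$ in the same way from the spherical prior, so that $F^\circ(\theta)=\p_1(\text{reject})$. All bounds below are uniform in the test.

\emph{The Taylor coefficients.} Let $R=\la\bsx,\bsx'\ra$ for two independent spikes. Then $\E_0[\caL^\caX(\zeta)\caL^\caX(\zeta')]=\E e^{N\zeta\zeta'R^2/2}$. Comparing coefficients and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cd}
|c_d|^2\le\frac1{d!}\E\Big(\frac{NR^2}2\Big)^d .
\end{equation}
For the spherical prior, this gives $|c_d^\circ|^2\le(2d-1)!!/(2^dd!)\le1$. Applied to the difference of the two likelihood ratios, the same argument gives
\[
|c_d-c_d^\circ|^2\le\frac1{d!}\E\Big[\Big(\frac{NR^2}2\Big)^d-2\Big(\frac{N\|\bsx\|^2\rho_N^2}2\Big)^d+\Big(\frac{N\rho_N^2}2\Big)^d\Big],
\]
with $\rho_N$ independent of $\bsx$. The moments of $\sqrt NR$, $\sqrt N\|\bsx\|\rho_N$, and $\sqrt N\rho_N$ all converge to those of a standard Gaussian. Hence
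\begin{equation}\label{eq:fixedd}
c_d-c_d^\circ\to0\qquad\text{for each fixed }d .
\end{equation}
If $\sup_N\E e^{N\omega'R^2/2}<\infty$ for some $\omega'>\omega$, then $|c_d|\le C(\omega')^{-d/2}$ for all $d$. In that case \eqref{eq:prior} follows for every $q$ by dominated convergence. For the Rademacher prior, $\sqrt NR$ is sub-Gaussian with variance proxy $1$, so every $\omega'<1$ is allowed. This proves the last part of the theorem.

For a general prior we have two weaker bounds, as in the low-degree analysis of \cite{KWB}. For some $\beta>0$ and $D=\lfloor\beta N\rfloor$,
\begin{equation}\label{eq:lowdeg}
|c_d|\le2(2K^2)^d\quad(d\ge0),\qquad|c_d|\le C\theta_2^{-d}\quad(d\le D).
\end{equation}
Indeed, $NR$ is a sum of $N$ i.i.d.\ centered variables of variance $1$, bounded by $K^2$. Hoeffding's lemma gives $\E e^{NR^2/(4K^4)}\le\sqrt2$, which implies the first bound. For the second, Bernstein's inequality gives $\delta_0>0$ such that $\E[e^{N\theta_2^2R^2/2};|R|\le\delta_0]\le C$. So the event $|R|\le\delta_0$ contributes at most $C\theta_2^{-2d}$ to \eqref{eq:cd}. Its complement contributes at most $2e^{-cN}(NK^4/2)^d/d!$, which is bounded for $d\le\beta N$ if $\beta$ is small.

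\emph{The high-degree part.} Choose $\eta>0$ such that $\eta^2K^2/2$ is at most the constant $c_0$ of Lemma \ref{lem:LD}, and such that the closure of
\[
\Omega=\{\zeta:|\mathrm{Re}\,\zeta|<\theta_1,\ |\mathrm{Im}\,\zeta|<\eta\}
\]
lies in the open disc of radius $\theta_2$. Since $\phi$ is $\caF_q$-measurable, the computation in \eqref{eq:ell} gives $F(\zeta)=\E_0[\phi\,\E_{\bsx}e^{\zeta A-\zeta^2B/2}]$, where
\[
A=\frac N2\la\bsx,(M-PMP)\bsx\ra,\qquad B=\frac N2\big(\|\bsx\|^4-\|P\bsx\|^4\big)\le NK^2u_q .
\]
For $\zeta=\vartheta+\ii y\in\Omega$, we have $|e^{\zeta A-\zeta^2B/2}|=\ell(\vartheta\bsx\bsx^T)e^{y^2B/2}$. Given $\delta>0$, Lemma \ref{lem:LD} therefore provides $\alpha_0$ such that
\[
|F(\zeta)|\le\E^\vartheta e^{\eta^2K^2Nu_q/2}\le e^{\delta N}\qquad(\zeta\in\Omega,\ q\le\alpha_0N).
\]

Let $F_>(\zeta)=\sum_{d>D}c_d\zeta^d$. By the second bound in \eqref{eq:lowdeg}, $|F-F_>|\le C$ on $\Omega$, and so $|F_>|\le Ce^{\delta N}$ on $\Omega$. By the first bound, $|F_>|\le2\cdot2^{-D}$ on the closed disc $\Omega_0\subset\Omega$ with center $0$ and radius $\min(\eta/2,\theta/2,1/(4K^2))$.

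We now use the two-constants theorem \cite[Theorem 4.3.7]{Ransford}. There is $\gamma\in(0,1)$, depending only on $\Omega$, $\Omega_0$, and $\theta$, such that an analytic function bounded by $B_1$ on $\Omega$ and by $B_0\le B_1$ on $\Omega_0$ is at most $B_0^\gamma B_1^{1-\gamma}$ in modulus at $\theta$. Thus
\[
|F_>(\theta)|\le C\,2^{-\gamma\beta N}e^{\delta N}.
\]
The constants $\beta$, $\eta$, and $\gamma$ do not depend on $\delta$, so we may take $\delta=\gamma\beta/2$. This fixes $\alpha_0$ and gives $F_>(\theta)\to0$. Finally,
\[
F(\theta)-F^\circ(\theta)=\sum_{d\le D}(c_d-c_d^\circ)\theta^d+o(1)\to0
\]
by \eqref{eq:fixedd}, \eqref{eq:lowdeg}, and dominated convergence. This proves \eqref{eq:prior}. The statements on the optimal error and power follow from \eqref{eq:prior} and the proofs of Theorems \ref{thm:test} and \ref{thm:main}, which give the same values for testing $\p_0$ against $\p_1$.

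\end{document}
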